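# Short Proofs of the Core-Elements Guarantees for Nonparametric Additive Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Core-NAM method of Li, Zhang, and Meng (2024) fits an additive model by replacing one copy of the design matrix in the penalized normal equations with a sparse sketch. Its main guarantee is that the residual sum of squares stays within a factor $1+\epsilon$ of its full sample value. We prove this guarantee by one subtraction and the triangle inequality, without a matrix series or any bound on a perturbed inverse. The proof works under a weaker condition, which does not involve the response and has the best possible threshold. We also derive the other theorem of that article, the asymptotic optimality of core-elements generalized cross-validation (GCV), from a single orthogonal decomposition.

**KEYWORDS** Core-elements; Generalized cross-validation; Penalized least squares; Unmatched transpose

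## 1. Introduction

Nonparametric additive models describe a response by a sum of smooth covariate effects (Hastie and Tibshirani 1990) and are commonly fitted with penalized regression splines (Wood 2017). For very large samples, both the fit and the choice of smoothing parameters are expensive.

To reduce this cost, Li, Zhang, and Meng (2024), hereafter LZM, keep only the largest entries in each column of one copy of the design matrix. Their Theorem 1 states that the resulting GCV criterion is asymptotically optimal, and their Theorem 2 is a $(1+\epsilon)$-approximation guarantee. We regard the latter as the main theorem, since it extends the main theorem of Li et al. (2023) for linear models, but we prove both. The condition of Theorem 2 reappears in the work of Xue et al. (2025) on alternating least squares.

Equations of the same form arise in tomography, where the sketch is called an unmatched transpose. Elfving and Hansen (2018) and Dong et al. (2019, Theorem 3.3) give first-order perturbation bounds for them. Closest to our argument is Theorem 1.2 of Lorenz and Schneppe (2022), which evaluates the mismatch at the *perturbed* solution, as we do. Their result bounds the coefficient error and requires a strongly convex penalty, whereas spline penalties usually have a null space.

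The optimality of GCV in expectation goes back to Craven and Wahba (1979) and Golub, Heath, and Wahba (1979). Li (1985) interpreted GCV through an associated estimator with a trace-zero hat matrix, and our decomposition is a geometric form of that idea.

**Major contributions.** *First, we give a short proof of the approximation guarantee.* It uses only the two normal equations and elementary norm inequalities. *Second, we obtain the sharp threshold.* The same proof removes two factors from the condition of LZM. *Third, we streamline the GCV argument.* The gain here is smaller, because the classical proof is already short. We also show that the asserted existence of a GCV minimizer requires admitting infinite smoothing parameters.

The supplementary proofs of the three core-elements articles were not available to us, so our comparisons with them rest on their main texts. None of our proofs relies on a cited result.

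Section 2 fixes the setting, and Section 3 explains the two ideas. Section 4 states the theorems, and Section 5 gives two examples. Complete proofs are in the Appendix.

## 2. Background

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa(\cdot)$ for the condition number. Expectations are conditional on the covariates.

### 2.1. Nonparametric Additive Model

Expanding each of $p$ component functions in $q$ basis functions gives

$$
\boldsymbol y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \mathbb E(\boldsymbol\varepsilon)=\mathbf 0,\qquad \operatorname{cov}(\boldsymbol\varepsilon)=\sigma^2\mathbf I,
$$

where $\mathbf X\in\mathbb R^{n\times d}$, $d=pq$, and $\sigma>0$. For $\boldsymbol\lambda\in[0,\infty)^p$, let $\mathbf S_{\boldsymbol\lambda}=\sum_j\lambda_j\mathbf S_j$ be the positive semidefinite penalty matrix. As in LZM, $\mathbf X^\top\mathbf X+\mathbf S_{\boldsymbol\lambda}$ is assumed positive definite. The full sample estimator and its residual are

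$$
\widehat{\boldsymbol\beta}=\mathbf D\mathbf X^\top\boldsymbol y,\qquad 
\widehat{\boldsymbol e}=\boldsymbol y-\mathbf X\widehat{\boldsymbol\beta},\qquad\text{where }\ \mathbf D=(\mathbf X^\top\mathbf X+\mathbf S_{\boldsymbol\lambda})^{-1}. \tag{1}
$$

Set $c=\|\mathbf X\|_2^2\|\mathbf D\|_2$ and $\mathrm{RSSE}=\|\widehat{\boldsymbol e}\|/\|\boldsymbol y\|$.

### 2.2. Core-Elements for Additive Models

Given a budget $s$, the sketch $\mathbf X^*$ keeps the $\lfloor s/d\rfloor$ entries of largest magnitude in each column of $\mathbf X$ and is zero elsewhere. Write $\mathbf L=\mathbf X-\mathbf X^*$. Assuming that the inverse exists, the core-elements estimator and its residual are

$$
\widetilde{\boldsymbol\beta}=(\mathbf X^{*\top}\mathbf X+\mathbf S_{\boldsymbol\lambda})^{-1}\mathbf X^{*\top}\boldsymbol y,\qquad 
\widetilde{\boldsymbol e}=\boldsymbol y-\mathbf X\widetilde{\boldsymbol\beta}. \tag{2}
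$$

A subscript $s$ denotes restriction to the $r_s$ rows on which $\mathbf X^*$ is nonzero. The fitted values on these rows are $\mathbf H\boldsymbol y_s$, where

$$
\mathbf H=\mathbf H^*_{\boldsymbol\lambda}=\mathbf X_s(\mathbf X_s^{*\top}\mathbf X_s+\mathbf S_{\boldsymbol\lambda})^{-1}\mathbf X_s^{*\top}
$$

need not be symmetric. The expected loss and the expected Core-GCV score are

$$
R(\boldsymbol\lambda)=\frac{\mathbb E\|\mathbf H\boldsymbol y_s-\mathbf X_s\boldsymbol\beta\|^2}{r_s},\qquad 
V(\boldsymbol\lambda)=\frac{r_s\,\mathbb E\|\boldsymbol y_s-\mathbf H\boldsymbol y_s\|^2}{[r_s-\operatorname{Tr}(\mathbf H)]^2}.
$$

The regularity conditions of LZM concern the two quantities

$$
\mu(\boldsymbol\lambda)=r_s^{-1}\operatorname{Tr}(\mathbf H),\qquad 
\rho(\boldsymbol\lambda)=\frac{\mu(\boldsymbol\lambda)^2}{r_s^{-1}\|\mathbf H\|_F^2}.
$$

We put $\rho=0$ if $\mathbf H=\mathbf 0$, and $V=\infty$ if $\mu=1$.

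## 3. Method

Each theorem follows from an exact identity. We describe the identities here and verify them in the Appendix.

**Residual identity.** The direct way to compare (1) and (2) is to expand the inverse in (2) as a Neumann series and to bound the changes in the matrix and in the right-hand side separately. When $\|\mathbf L\|_2\le\epsilon'\|\mathbf X\|_2$ and $c\epsilon'<1$, this gives

$$
\|\widetilde{\boldsymbol e}-\widehat{\boldsymbol e}\|\le\frac{c\epsilon'}{1-c\epsilon'}\,(c+1)\|\boldsymbol y\|.
$$

The condition of LZM says exactly that this bound is at most $(\sqrt{1+\epsilon}-1)\|\widehat{\boldsymbol e}\|$.

We instead insert $\widetilde{\boldsymbol\beta}$ into the *full sample* normal equations. It misses them by exactly $\mathbf L^\top\widetilde{\boldsymbol e}$, and so

$$
\widetilde{\boldsymbol e}-\widehat{\boldsymbol e}=\mathbf X\mathbf D\mathbf L^\top\widetilde{\boldsymbol e}. \tag{3}
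$$

Only the unperturbed inverse $\mathbf D$ appears, so there is nothing to expand. The right-hand side is linear in a residual, so taking norms gives a relative error bound at once.

**Orthogonal decomposition.** The classical GCV proof expands $R$ and $V$ into bias and variance terms and then estimates the remainder $V-\sigma^2-R$ relative to $R$. We instead project the estimation error onto the noise. If $W$ is the mean square of the part orthogonal to the noise, then the Pythagorean theorem gives

$$
R=\sigma^2\mu^2+W,\qquad V=\sigma^2+\frac{W}{(1-\mu)^2}. \tag{4}
$$

The two criteria can then be compared directly through $W$.

## 4. Theoretical Results

The theorems are numbered as in LZM.

### 4.1. Optimality of Core-Elements GCV

Let $\Lambda$ be any nonempty set of smoothing parameters at which (2) is defined, possibly depending on $s$. The quantities $R,V,\mu,\rho$ depend on $\boldsymbol\lambda$ only through $\mathbf H$. By a *candidate* we mean a point of $\Lambda$ or a limit of the corresponding hat matrices, such as one obtained as $\lambda_j\to\infty$. This adds nothing when $\Lambda$ is compact, and it matters only for the existence of minimizers.

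**Theorem 1.** Any two candidates with $V(\widetilde{\boldsymbol\lambda})\le V(\boldsymbol\lambda)<\infty$ satisfy

$$
[1-\rho(\widetilde{\boldsymbol\lambda})]\,R(\widetilde{\boldsymbol\lambda})\le\left[\frac{1-\mu(\widetilde{\boldsymbol\lambda})}{1-\mu(\boldsymbol\lambda)}\right]^2R(\boldsymbol\lambda). \tag{5}
$$

Suppose that, as $s\to\infty$, the conditions

(i) $\mu\to0$;

(ii) $\rho\to0$

hold uniformly on $\Lambda$. Then $V$ and $R$ have minimizers $\widetilde{\boldsymbol\lambda}$ and $\boldsymbol\lambda^\circ$ among the candidates for all large $s$, and

$$
I^*=R(\widetilde{\boldsymbol\lambda})/R(\boldsymbol\lambda^\circ)\to1,
$$

with $0/0$ read as one. Whenever the minimizers exist, this limit needs only (i) at $\widetilde{\boldsymbol\lambda}$ and $\boldsymbol\lambda^\circ$, and (ii) at $\widetilde{\boldsymbol\lambda}$.

The statement in LZM does not specify the values of $\boldsymbol\lambda$ at which (i) and (ii) are imposed. Theorem 1 covers the uniform reading and the classical reading at the two minimizers. Their further assumption $q=o(s)$ is not used.

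**Remark 1.** Condition (ii) is automatic if $d=o(r_s)$. Let $\boldsymbol\Pi$ be the orthogonal projector onto the column space of $\mathbf X_s$. The Cauchy–Schwarz inequality gives $[\operatorname{Tr}(\mathbf H)]^2=[\operatorname{Tr}(\boldsymbol\Pi\mathbf H)]^2\le d\|\mathbf H\|_F^2$, that is, $\rho\le d/r_s$.

### 4.2. Approximation Guarantee

The main result holds for every response vector and does not depend on how the sketch is chosen.

**Theorem 2.** Let $\epsilon>0$, and suppose that $\|\mathbf X-\mathbf X^*\|_2\le\epsilon'\|\mathbf X\|_2$ with

$$
c\epsilon'\le1-\frac1{\sqrt{1+\epsilon}}. \tag{6}
$$

Then

$$
\|\boldsymbol y-\mathbf X\widetilde{\boldsymbol\beta}\|^2\le(1+\epsilon)\|\boldsymbol y-\mathbf X\widehat{\boldsymbol\beta}\|^2. \tag{7}
$$

In particular, (7) holds if (6) is replaced by the condition of LZM,

$$
0<\epsilon'\le\frac1c\left[1+\frac{c+1}{(\sqrt{1+\epsilon}-1)\,\mathrm{RSSE}}\right]^{-1}. \tag{8}
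$$

Condition (6) is (8) with the factor $(c+1)/\mathrm{RSSE}$ deleted. The admissible sketch error therefore does not shrink as the full sample fit improves, and one sketch serves all responses. Taking $\mathbf S_{\boldsymbol\lambda}$ to be a multiple of $\mathbf I$ also recovers Theorem 1 of Xue et al. (2025).

**Remark 2.** Under (6), the inverse in (2) always exists. If $(\mathbf X^{*\top}\mathbf X+\mathbf S_{\boldsymbol\lambda})\boldsymbol v=\mathbf 0$, then $\boldsymbol v=\mathbf D\mathbf L^\top\mathbf X\boldsymbol v$. Hence $\|\boldsymbol v\|\le c\epsilon'\|\boldsymbol v\|$, which forces $\boldsymbol v=\mathbf 0$.

**Remark 3.** When $\mathbf S_{\boldsymbol\lambda}=\mathbf 0$, the right-hand side of (3) is orthogonal to $\widehat{\boldsymbol e}$, and $\|\mathbf X\mathbf D\|_2\|\mathbf X\|_2=\kappa(\mathbf X)$. Thus

$$
\|\widetilde{\boldsymbol e}\|^2\le\|\widehat{\boldsymbol e}\|^2+\kappa^2(\mathbf X)\,\epsilon'^2\|\widetilde{\boldsymbol e}\|^2,
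$$

and (7) holds whenever $\kappa(\mathbf X)\epsilon'\le\sqrt{\epsilon/(1+\epsilon)}$. This contains the main theorem of Li et al. (2023), whose hypothesis implies $\kappa^2(\mathbf X)\epsilon'\le\sqrt\epsilon/(1+\sqrt\epsilon)$.

## 5. Examples

Both examples use sketches produced by the core-elements rule.

### 5.1. Sharpness of the Threshold

Fix $t$ with $1-(1+\epsilon)^{-1/2}<t<1$. Let $d=s=1$, let $\mathbf X$ and $\boldsymbol y$ be the all-ones vector of length $n$, and take $\mathbf S_\lambda=\lambda=n(1-t)/t$. The sketch keeps one entry, so we may take $\epsilon'=\sqrt{1-1/n}$. Since $c=n/(n+\lambda)=t$, we have $c\epsilon'<t$.

The two estimators are $\widehat\beta=n/(n+\lambda)$ and $\widetilde\beta=1/(1+\lambda)$. As $n\to\infty$,

$$
\frac{\|\widetilde{\boldsymbol e}\|}{\|\widehat{\boldsymbol e}\|}=\frac{n+\lambda}{1+\lambda}\to\frac1{1-t}>\sqrt{1+\epsilon}.
$$

The right-hand side of (6) therefore cannot be replaced by any larger function of $\epsilon$.

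### 5.2. Need for Infinite Smoothing Parameters

Let $k$ be even, $n=s=2k$, $p=1$, $q=2$, and $\sigma=1$. The first $k$ rows of $\mathbf X$ are $(1,0)$. The others are $(\pm\frac12,1)$, with each sign used $k/2$ times. The sketch deletes the entries $\pm\frac12$, so $r_s=2k$ and $\mathbf X^{*\top}\mathbf X=k\mathbf I$.

Take $\mathbf S_\lambda=\operatorname{diag}(0,\lambda)$ and $\boldsymbol\beta=(0,\sqrt{B/k})^\top$, where $m=2k-2$ and $B=1/(4m)$. With $t=\lambda/(k+\lambda)\in[0,1)$, we have $\operatorname{Tr}(\mathbf H)=2-t$ and $\|\mathbf H\|_F^2=\frac54+(1-t)^2$, and the squared bias is $Bt^2$. Hence

$$
R=\frac{Bt^2+(1-t)^2+5/4}{2k},\qquad V=2k(1+B)\,\frac{m+t^2}{(m+t)^2}.
$$

Both $\mu$ and $\rho$ lie in $[0,1/k]$, so (i) and (ii) hold uniformly. The risk $R$ is minimized at the finite value $\lambda=k/B$. However, $dV/dt$ has the sign of $t-1$, so $V$ has no finite minimizer, not even a local one. The existence assertion in Theorem 1 of LZM thus needs a convention such as that of Section 4.1.

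## 6. Concluding Remarks

The approximation guarantee for Core-NAM follows from the residual identity (3), and the optimality of Core-GCV follows from the decomposition (4). Neither uses the spline basis or the rule for selecting elements. Since (6) is sharp as a condition on $c\epsilon'$, a better guarantee must use more information about the design, such as the locality of the basis functions.

## Appendix: Technical Proofs

### A.1. Proof of Theorem 1

For random vectors, put $\langle\boldsymbol a,\boldsymbol b\rangle=\mathbb E(\boldsymbol a^\top\boldsymbol b)/r_s$, so that $\langle\boldsymbol\varepsilon_s,\boldsymbol\varepsilon_s\rangle=\sigma^2$. The error $\boldsymbol u=\mathbf H\boldsymbol y_s-\mathbf X_s\boldsymbol\beta$ is a constant vector plus $\mathbf H\boldsymbol\varepsilon_s$. Hence

$$
\langle\boldsymbol u,\boldsymbol\varepsilon_s\rangle=\mu\sigma^2,\qquad R=\langle\boldsymbol u,\boldsymbol u\rangle\ge\sigma^2\|\mathbf H\|_F^2/r_s. \tag{9}
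$$

By the first relation, $\boldsymbol w=\boldsymbol u-\mu\boldsymbol\varepsilon_s$ is orthogonal to $\boldsymbol\varepsilon_s$. The error and the residual are

$$
\boldsymbol u=\mu\boldsymbol\varepsilon_s+\boldsymbol w,\qquad \boldsymbol y_s-\mathbf H\boldsymbol y_s=(1-\mu)\boldsymbol\varepsilon_s-\boldsymbol w,
$$

so the Pythagorean theorem gives (4) with $W=\langle\boldsymbol w,\boldsymbol w\rangle$. The second relation in (9) gives $\sigma^2\mu^2\le\rho R$, and thus $(1-\rho)R\le W\le R$. If $V(\widetilde{\boldsymbol\lambda})\le V(\boldsymbol\lambda)<\infty$, then

$$
\frac{[1-\rho(\widetilde{\boldsymbol\lambda})]R(\widetilde{\boldsymbol\lambda})}{[1-\mu(\widetilde{\boldsymbol\lambda})]^2}\le V(\widetilde{\boldsymbol\lambda})-\sigma^2\le V(\boldsymbol\lambda)-\sigma^2\le\frac{R(\boldsymbol\lambda)}{[1-\mu(\boldsymbol\lambda)]^2}.
$$

This is (5). Taking $\boldsymbol\lambda=\boldsymbol\lambda^\circ$, the conditions at the minimizers give $1\le I^*\le1+o(1)$.

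Now suppose that (i) and (ii) hold uniformly on $\Lambda$. They then hold uniformly over all candidates, because $\mu$ is continuous in $\mathbf H$ and $\rho$ is continuous except at $\mathbf H=\mathbf 0$, where it vanishes. For large $s$ we have $|\mu|\le1/2$ on the closed set of candidate hat matrices. On that set $R$ and $V$ are continuous, and by (9) and (4) they tend to infinity with $\|\mathbf H\|_F$. Both therefore attain their minima. $\square$

### A.2. Proof of Theorem 2

Definition (2) says that $\mathbf S_{\boldsymbol\lambda}\widetilde{\boldsymbol\beta}=\mathbf X^{*\top}\widetilde{\boldsymbol e}$. Together with (1), this gives

$$
(\mathbf X^\top\mathbf X+\mathbf S_{\boldsymbol\lambda})(\widehat{\boldsymbol\beta}-\widetilde{\boldsymbol\beta})=\mathbf X^\top\widetilde{\boldsymbol e}-\mathbf S_{\boldsymbol\lambda}\widetilde{\boldsymbol\beta}=\mathbf L^\top\widetilde{\boldsymbol e}.
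$$

Multiplying by $\mathbf X\mathbf D$ yields $\widetilde{\boldsymbol e}-\widehat{\boldsymbol e}=\mathbf X\mathbf D\mathbf L^\top\widetilde{\boldsymbol e}$. Since $\|\mathbf X\mathbf D\mathbf L^\top\|_2\le c\epsilon'$, the triangle inequality and (6) give

$$
\|\widehat{\boldsymbol e}\|\ge(1-c\epsilon')\|\widetilde{\boldsymbol e}\|\ge\|\widetilde{\boldsymbol e}\|/\sqrt{1+\epsilon},
$$

which is (7).

Finally, $\widehat{\boldsymbol e}=\boldsymbol y-\mathbf X\mathbf D\mathbf X^\top\boldsymbol y$ shows that $\mathrm{RSSE}\le c+1$. So (8) implies

$$
c\epsilon'\le\left[1+\frac1{\sqrt{1+\epsilon}-1}\right]^{-1}=1-\frac1{\sqrt{1+\epsilon}},
$$

which is (6). $\square$
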